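\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Rm}{R_{\max}}

\begin{document}

\title{Real tensors with a unique CANDECOMP/PARAFAC decomposition beyond the critical rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
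\maketitle

\begin{abstract}
A complex $I\times J\times K$ tensor of rank greater than $R^*=IJ-I-J+2$ never has a unique CP decomposition. We show that a real tensor can have one, and that its rank can exceed $R^*$ by an arbitrarily large amount. For fixed $I\geqslant3$, all sufficiently large $J$ and unrestricted $K$, the largest rank at which real uniqueness occurs is $IJ-\nu$, where $\nu$ is the least number of bilinear equations having finitely many real solutions up to scaling. In this range we evaluate it for $I\leqslant9$, and show that it equals $(I-1)J$ exactly when $I$ is at most the Hurwitz--Radon number of $J$. The results extend to tensors of higher order. We also construct a real $4\times4\times11$ tensor of rank $11=R^*+1$ with a unique decomposition.
\end{abstract}

\section{Introduction}

The CANDECOMP/PARAFAC (CP) decomposition is useful in data analysis and signal processing largely because it is often unique \cite{KB}. The rank of $\mathcal{A}\in\R^{I\times J\times K}$ is the least $R$ for which
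\begin{equation}\label{cp}
\mathcal{A}=\sum_{r=1}^R\bx_r\circ\by_r\circ\bz_r
\end{equation}
with real vectors, where $\circ$ is the outer product. An expression of this length is a CP decomposition. It is \emph{unique} if every real CP decomposition of $\mathcal{A}$ has the same terms up to order.

The classical sufficient condition for uniqueness is Kruskal's \cite{Kr}. For unbalanced tensors, those with $R\leqslant K$, the generic behavior changes at the critical number
\[
R^*=IJ-I-J+2 .
\]
A generic complex unbalanced tensor of rank $R$ has one decomposition if $R<R^*$, finitely many if $R=R^*$, and infinitely many if $R>R^*$ \cite{BCO,CO}. The last statement has no exceptions over $\mathbb{C}$. A space of matrices of dimension greater than $R^*$ contains infinitely many nonproportional complex matrices of rank one, and each of them can be exchanged for a term of the decomposition.

Kuo and Lee \cite{KL} studied real unbalanced tensors through a system of $IJ-R$ bilinear equations whose solutions include the pairs $(\bx_r,\by_r)$. For $R>R^*$ this system is underdetermined, and they proved that generic factors then give infinitely many real decompositions. At $R=R^*$, real uniqueness can hold on an open set where complex uniqueness fails. This was found by Angelini, Bocci and Chiantini \cite{ABC} and studied systematically by Ranestad, Seigal and Wang \cite{RSW}. Both papers also exclude open sets of this kind above $R^*$. These results do not decide whether \emph{any} real tensor of rank greater than $R^*$ has a unique decomposition, and we know of no earlier example.

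In this paper we ask how large the rank of a real tensor with a unique CP decomposition can be. Let $\Rm(I,J)$ be the largest such rank, over all $K$. Let $\nu(I,J)$ be the least number of real bilinear equations in $\bx\in\R^I\setminus\{\mathbf 0\}$ and $\by\in\R^J\setminus\{\mathbf 0\}$ that have finitely many solutions up to scaling. We prove that for every $I\geqslant3$ there is a $J_0$ such that, for $J\geqslant J_0$,
\begin{itemize}
\item[(i)] $\Rm(I,J)=IJ-\nu(I,J)\geqslant R^*$;
\item[(ii)] if $I\leqslant9$, then $\Rm(I,J)=\max\{R^*,\,IJ-\beta(I,J)\}$, where $\beta$ is the Hopf--Stiefel number;
\item[(iii)] $\Rm(I,J)\leqslant(I-1)J=R^*+I-2$, with equality if and only if $I\leqslant\rho(J)$, where $\rho$ is the Hurwitz--Radon number.
\end{itemize}
We also prove that $\Rm(4,4)=11$. The resulting $4\times4\times11$ tensor has $176$ entries, and they determine the $187$ free parameters of its decomposition. Since $\nu(4,4)=4$, this case shows that some restriction on $J$ is needed in (i). We give no explicit value of $J_0$, and we leave $\Rm$ open when $I$ and $J$ are large and comparable.

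The closest link to this topology in earlier work is due to Sumi, Miyazaki and Sakata \cite{SMS}; see also \cite{BER}. For $I,J\geqslant3$ and $R^*<K\leqslant IJ$, they showed that $\R^{I\times J\times K}$ has two typical ranks exactly when a nonsingular bilinear map $\R^I\times\R^J\to\R^{IJ-K}$ exists. That result concerns generic spaces of matrices, which contain either no real matrix of rank one or a continuum of nonproportional ones. Uniqueness requires a space that contains exactly a basis of them, and our main task is to construct such spaces.

Section 2 contains the notation and preliminary results. Third-order tensors are treated in section 3 and tensors of higher order in section 4. Explicit values and the $4\times4\times11$ example are given in section 5.

\section{Notations and preliminaries}

We fix notation for all orders at once. Let $I_1,\ldots,I_d\geqslant2$ and
\[
I=I_1\cdots I_d,\qquad n=I-1,\qquad D=\sum_{j=1}^d(I_j-1),
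\]
and assume $D\geqslant2$. We consider tensors in $\R^{I_1\times\cdots\times I_d\times J\times K}$ with $J\geqslant2$, for which $R^*=IJ-(D+J-1)$. With $\otimes$ denoting the Kronecker product, let
\[
\X=\{\bx^{(1)}\otimes\cdots\otimes\bx^{(d)}:\ \bx^{(j)}\in\R^{I_j},\ \|\bx^{(j)}\|=1\}\subset\R^I .
\]
A CP decomposition has the form \eqref{cp} with $\bx_r\in\X$. For third-order tensors, $d=1$ and $\X$ is the unit sphere. In general $\X=-\X$ is a compact connected analytic manifold of dimension $D$. Kronecker products of rotations act transitively on $\X$, so one of them moves any given finite subset off any other. We write $\bx=(x_0,\bx')$ with $\bx'\in\R^n$.

\begin{Definition}
A \emph{pencil} is a $c\times J$ matrix $A(\bx)$ of real linear forms in $\bx\in\R^I$. A \emph{solution} of $A$ is a pair $(\bx,\by)$ with $\bx\in\X$, $\by\in\R^J\setminus\{\mathbf 0\}$ and $A(\bx)\by=\mathbf 0$; we then call $\bx$ a \emph{singular point}. Solutions are counted up to the sign of $\bx$ and the scale of $\by$. The pencil is \emph{finite} if it has finitely many solutions. A \emph{relation} among solutions $(\bx_i,\by_i)$ is a vector $\ba$ with $\sum_ia_i\,\bx_i\otimes\by_i=\mathbf 0$. Solutions with no nonzero relation are \emph{independent}.
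\end{Definition}

Let $\nu=\nu(J)$ be the least number of rows of a finite pencil with $J$ columns. Let $\Rm=\Rm(J)$ be the largest rank, over all $K$, of a real tensor with a unique CP decomposition. A finite pencil has nullity one at its singular points and is injective elsewhere on $\X$. In particular, $\nu\geqslant J$.

We write $\mathcal{L}(A)\subseteq\R^{IJ}$ for the kernel of the linear map defined by $\bx\otimes\by\mapsto A(\bx)\by$. Its dimension is at least $IJ-c$. If $A$ is square and finite, this map is onto, so the dimension is $nJ$.

The first lemma restates a known criterion; see \cite{JS,KL}.

\begin{Lemma}\label{crit}
If a tensor of rank $R$ has a unique CP decomposition, then some $(IJ-R)\times J$ pencil has exactly $R$ solutions. Hence $\Rm\leqslant IJ-\nu$. Conversely, suppose that a pencil with $J$ columns has exactly $R$ solutions and that they are independent. Then for every $K\geqslant R$ there is a tensor of rank $R$ with a unique CP decomposition.
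\end{Lemma}

\begin{proof}
Let \eqref{cp} be unique and put $\bp_r=\bx_r\otimes\by_r$. The $\bp_r$ are linearly independent, since otherwise one term could be absorbed into the others. Suppose that $\bp=\bx\otimes\by=\sum a_r\bp_r$ with $\bx\in\X$ and, say, $a_1=1$. Then
\[
\sum_r\bp_r\bz_r^\top=\bp\,\bz_1^\top+\sum_{r\geqslant2}\bp_r(\bz_r-a_r\bz_1)^\top ,
\]
so $\bp$ is proportional to some $\bp_r$ by uniqueness. The $IJ-R$ equations of the span of the $\bp_r$ form the required pencil.

Conversely, form \eqref{cp} from the $R$ solutions and linearly independent $\bz_r$. The matricization $\sum\bp_r\bz_r^\top$ has rank $R$, and so has the tensor. In any CP decomposition, the vectors $\tilde\bx_r\otimes\tilde\by_r$ form a basis of the column space of this matrix. They therefore come from solutions and agree with the $\bp_r$ up to order and scale. This determines the last factors as well.
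\end{proof}

The next lemma allows us to keep some isolated real zeros and remove the others. The idea is familiar from Brusotti's independent smoothing of nodes \cite{Br}.

\begin{Lemma}\label{pert}
For $i=1,\ldots,N$, let $F_i(B,\xi)$ be a smooth real function near $(B_0,\xi_i)$, where both arguments range over Euclidean spaces. Suppose that $F_i(B_0,\cdot)$ has a minimum of value $0$ with positive definite Hessian at $\xi_i$, and that the gradients $\nabla_BF_i(B_0,\xi_i)$ are linearly independent. Fix a small ball about each $\xi_i$. There is a constant $C$ such that, for $B$ near $B_0$,
\begin{itemize}
\item[(i)] $F_i(B,\cdot)$ has a unique minimizer in its ball, at distance at most $C\|\nabla_\xi F_i(B,\xi_i)\|$ from $\xi_i$;
\item[(ii)] if $\mu(B)\in\R^N$ is the vector of minimum values, then for every small $\mu'\in\R^N$ there is a $B'$ with $\mu(B')=\mu'$ and $\|B'-B\|\leqslant C\|\mu'-\mu(B)\|$.
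\end{itemize}
\end{Lemma}

\begin{proof}
The Hessians remain uniformly positive definite on the balls, and the implicit function theorem gives a critical point depending smoothly on $B$. This proves (i). Since $\nabla\mu_i(B_0)=\nabla_BF_i(B_0,\xi_i)$, the map $\mu$ is a submersion at $B_0$, which gives (ii).
\end{proof}

Finally, we recall three classical facts. A bilinear map $\R^r\times\R^s\to\R^c$ is \emph{nonsingular} if it vanishes only when an argument vanishes, and $r\#s$ is the least $c$ for which one exists. If $s$ is an odd multiple of $2^{4a+b}$ with $0\leqslant b\leqslant3$, then $\rho(s)=8a+2^b$. The number $\beta(r_1,\ldots,r_t)$ is the least $c$ such that
\[
(z_1+\cdots+z_t)^c=0\quad\text{in }\ \mathbb{F}_2[z_1,\ldots,z_t]/(z_1^{r_1},\ldots,z_t^{r_t}).
\]
\begin{itemize}
\item[(F1)] If $r\leqslant\rho(s)$, there is an $s\times s$ matrix $H(\bx)=x_0\mathbb{I}_s+\Gamma(\bx')$, linear in $\bx\in\R^r$, with $\Gamma^\top=-\Gamma$ and $\Gamma(\bx')^2=-\|\bx'\|^2\mathbb{I}_s$ (Hurwitz and Radon; see \cite{Sh}). For unit $\bx$ it is orthogonal with determinant $1$.
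\item[(F2)] If there is a continuous odd map from the unit sphere of $\R^r$ to the invertible real $s\times s$ matrices, then $r\leqslant\rho(s)$. Such a map trivializes $s$ copies of the Hopf line bundle on $\R\mathrm{P}^{r-1}$, so this follows from \cite[Theorem 7.4]{Ad}.
\item[(F3)] If $r\leqslant9$, then $r\#s=\beta(r,s)$ \cite[Chapter 12]{Sh}.
\end{itemize}

\section{The third-order tensor}

In this section $d=1$ and $I\geqslant3$.

\subsection{The number of equations}

\begin{Theorem}\label{nu}
For every $J\geqslant2$,
\begin{itemize}
\item[(i)] $(I\#J)-1\leqslant\nu\leqslant\min\{I\#J,\,I+J-2\}$;
\item[(ii)] $\nu\geqslant\min\{\beta(I,J),\,I+J-2\}$, with equality if $I\leqslant9$;
\item[(iii)] $\nu=J$ if and only if $I\leqslant\rho(J)$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) A nonsingular map has no solutions, and one more generic equation removes all solutions of a finite pencil. The starting system of \cite{KL} consists of $I+J-2$ products of a generic linear form in $\bx$ with a generic linear form in $\by$. It is finite, because exactly $I-1$ of the former and $J-1$ of the latter must vanish at a solution.

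(ii) We adapt the argument of Hopf and Stiefel. Let $M=\R\mathrm{P}^{I-1}\times\R\mathrm{P}^{J-1}$. Its cohomology ring modulo $2$ is $\mathbb{F}_2[z_1,z_2]/(z_1^I,z_2^J)$. A finite pencil with $c$ rows is a section of $c$ copies of the line bundle with first Stiefel--Whitney class $z_1+z_2$, and it vanishes on a finite set $Z$. Thus $(z_1+z_2)^c$ restricts to zero on $M\setminus Z$. If $c<\dim M=I+J-2$, then $H^c(M,M\setminus Z)=0$, so the restriction is injective and $c\geqslant\beta(I,J)$. Equality for $I\leqslant9$ follows from (i) and (F3).

(iii) Sufficiency follows from (F1). Conversely, let $A$ be a finite $J\times J$ pencil. The complement of a finite set in $\X$ is connected, so after changing the sign of a row if necessary, $\det A\geqslant0$ on $\X$. Since $\det A(-\bx)=(-1)^J\det A(\bx)$, the number $J$ is even. Hence $A+\operatorname{cof}A$ is odd in $\bx$, where $\operatorname{cof}$ denotes the cofactor matrix. At a given $\bx\in\X$, take a singular value decomposition $A=U\Sigma V^\top$ with $\det U=\det V=1$. Then
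\[
A+\operatorname{cof}A=U(\Sigma+\operatorname{cof}\Sigma)V^\top .
\]
This is invertible because at most one singular value is zero. Now apply (F2).
\end{proof}

\subsection{Square pencils with many real solutions}\label{square}

A finite pencil with $\nu$ rows may have few solutions or none. We shall supply the missing ones by attaching square blocks, which do not change the difference between the numbers of rows and columns. This subsection constructs the blocks.

Fix $m$ with $I\leqslant\rho(m)$, and let $H=x_0\mathbb{I}_m+\Gamma(\bx')$ be as in (F1). Put $p=2nm$, $\Y=\{\bx\in\X:x_0=1/2\}$ and
\[
\Psi(\bx,\bs)=\big(\bx'\otimes\bs,\ \bx'\otimes\Gamma(\bx')\bs\big)\in\R^p,\qquad\bs\in\R^m .
\]
In the rest of section 3, the assumption $d=1$ is used only in the proof of the following lemma and in Corollary \ref{cor}.

\begin{Lemma}\label{geom}
\begin{itemize}
\item[(i)] $\Y$ is a connected analytic manifold that spans $\R^I$.
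\item[(ii)] $\Psi(\Y\times\R^m)$ spans $\R^p$.
\item[(iii)] For generic $\xi_1,\ldots,\xi_\Lambda\in\Y$, there are great circles $C_j\subset\X$ through $\xi_j$, each crossing the hyperplane $x_0=1/2$ transversally at two points, such that these $2\Lambda$ points are distinct.
\end{itemize}
\end{Lemma}

\begin{proof}
The set $\Y$ is a sphere of dimension $I-2\geqslant1$ in the hyperplane $x_0=1/2$, which gives (i). A linear form in $\Psi$ can be written as $(\lambda(\bx')+\lambda'(\bx')\Gamma(\bx'))\bs$, where $\lambda$ and $\lambda'$ are rows of linear forms. If it vanishes on $\Y\times\R^m$, then
\begin{equation}\label{lam}
\lambda(\bx')+\lambda'(\bx')\Gamma(\bx')=0\quad\text{on }\Y .
\end{equation}
Replacing $\bx'$ by $-\bx'$ shows that both terms vanish. As $\Gamma(\bx')$ is invertible, $\lambda=\lambda'=0$. For (iii), take the circle through $\xi_j$ and $(1,\mathbf 0)$. It crosses the hyperplane at $(1/2,\pm\xi_j')$.
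\end{proof}

We introduce polynomials into a bilinear system through auxiliary unknowns. This is a variant of the usual determinantal linearization \cite{Va}, with $H$ on the diagonal so that no new real solutions arise. Let $\ell$ be a linear form in the current unknowns $\by$, and let $a,b$ be linear forms in $\bx$. A \emph{step} adds unknowns $\bv',\bv''\in\R^m$ and equations
\[
H(\bx)\bv'=a(\bx)\ell(\by)\,\mathbf{e}_1,\qquad H(\bx)^\top\bv''=b(\bx)\bv' .
\]
For $\bx\in\X$ these determine $\bv'$ and $\bv''$, and the first entry of $\bv''$ is $a(\bx)b(\bx)\ell(\by)$. Thus, for any even polynomial $\varphi$, finitely many steps make $\varphi(\bx)\ell(\by)$ \emph{available}, meaning equal to a linear form in the unknowns with constant coefficients. A step replaces a pencil $A$ by
\begin{equation}\label{tri}
\begin{bmatrix}A&0\\ *&T\end{bmatrix},\qquad\det T=1\text{ on }\X .
\end{equation}
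So each solution extends uniquely, there are no other solutions, and left null vectors are padded with zeros. If $A$ is square, its determinant on $\X$ is unchanged.

\begin{Definition}
A finite family of solutions $(\bx_i,\by_i)$ is \emph{spread} if all its relations lie in the span of a set of vectors with pairwise disjoint supports, where the $\bx_i$ indexed by each support span $\R^I$.
\end{Definition}

A subfamily of a spread family is spread: discard the vectors whose supports contain a deleted index.

\begin{Lemma}\label{lift}
Let $(\bx_i,\by_i)$ be a spread family with space of relations $\mathcal{D}$. Let $B$ be a pencil and $\Theta:\mathcal{D}\to\mathcal{L}(B)$ a linear map. Then there are vectors $\bw_i$ and a pencil $\Phi$ such that
\[
\sum_ia_i\,\bx_i\otimes\bw_i=\Theta(\ba)\ \text{ for all }\ba\in\mathcal{D},\qquad \Phi(\bx_i)\by_i+B(\bx_i)\bw_i=\mathbf 0\ \text{ for all }i .
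\]
\end{Lemma}

\begin{proof}
Extend $\Theta$ linearly to the span of the vectors with disjoint supports. For each of these vectors, the first equation can be solved for the $\bw_i$ on its support, since the corresponding $\bx_i$ span $\R^I$. Set the remaining $\bw_i$ to zero. As $\Theta(\ba)\in\mathcal{L}(B)$, we have $\sum a_iB(\bx_i)\bw_i=\mathbf 0$ for all $\ba\in\mathcal{D}$. Hence $\bx_i\otimes\by_i\mapsto-B(\bx_i)\bw_i$ extends to a linear map, which defines $\Phi$.
\end{proof}

\begin{Lemma}\label{many}
There is a finite $q\times q$ pencil $A$, with $q$ a multiple of $m$ and with solutions $(\bx_i,\by_i)$, $i=1,\ldots,N$, such that
\begin{itemize}
\item[(i)] $\det A\geqslant0$ on $\X$, and its Hessian on $\X$ is positive definite at each $\bx_i$;
\item[(ii)] the gradients of the $N$ numbers $\det A(\bx_i)$ with respect to the coefficients of $A$ are linearly independent;
\item[(iii)] some $nq+1$ of the solutions form a spread family.
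\end{itemize}
\end{Lemma}

\begin{proof}
\emph{The singular points.} Let $\sigma=3p+1$ and $\Lambda=\sigma(p+1)$, and divide $\{1,\ldots,\Lambda\}$ into $\sigma$ groups of size $p+1$. Choose generic $(\xi_j,\bs_j)\in\Y\times\R^m$ for $j=1,\ldots,\Lambda$, with circles $C_j$ as in Lemma \ref{geom}. A nonzero analytic function on a connected manifold vanishes only on a null set. So by that lemma we may assume that any $I$ of the $\xi_j$, and any $p$ of the $\Psi(\xi_j,\bs_j)$, are linearly independent. For $\tau$ in a small interval about $1/2$, the circles still cross $x_0=\tau$ transversally at $2\Lambda$ distinct points. If $\xi_j(\tau)$ is the crossing point near $\xi_j$, both independence properties persist for the $\xi_j(\tau)$.

Let the quadratic form $h_j(\bx)$ be the squared distance from $\bx$ to the plane of $C_j$, and put $\hat h_j=\prod_{j'\neq j}h_{j'}$. Let $\mathcal{P}$ be the span of all products of some $\hat h_j$ with a quadratic form. As a space of functions on $\X$, it contains each $\hat h_j$. Let $c_0$ be a number of steps sufficient to make $\varphi\,\ell$ available for all $\varphi\in\mathcal{P}$, for one given $\ell$. Now put $k=pc_0+1$, choose distinct $\tau_1,\ldots,\tau_k$ in the interval above, and let
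\[
f(\bx)=\prod_{l=1}^k(x_0^2-\tau_l^2)^2+\prod_{j=1}^\Lambda h_j(\bx).
\]
Up to sign, the zeros of $f$ on $\X$ are the $N=2k\Lambda$ points $\bx_i$ at which a circle $C_j$ meets a \emph{level} $x_0=\tau_l$. At such a point both summands have positive semidefinite Hessians. The second Hessian vanishes only along $C_j$, and the first is positive in that direction by transversality. So the Hessian of $f$ is positive definite.

\emph{The pencil.} We build $A$ in three stages. First, start with an unknown $\bv\in\R^m$ and no equations. Use $2k+c_0$ steps to make available $x_0^{2t}v_1$ for $t\leqslant2k$ and $\varphi(\bx)v_1$ for $\varphi\in\mathcal{P}$. Then $f(\bx)v_1$ equals a linear form $F$ in the unknowns. Add the $m$ equations
\[
H(\bx)\,[F,v_2,\ldots,v_m]^\top=\mathbf 0
\]
and list them first. The pencil is now square. Eliminating the auxiliary unknowns leaves the Schur complement $H\operatorname{diag}(f,1,\ldots,1)$. Thus the determinant is $f$ on $\X$, and at each $\bx_i$ there is one solution, which we normalize by $\bv=\mathbf{e}_1$.

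Second, choose a linear form $\ell$ that is nonzero on the left null vector at every $\bx_i$. Apply $k-1$ steps to the transposed pencil to make $x_0^{2t}\ell$ available for $t<k$, and transpose back. The solutions are only padded with zeros. The size is now $q_0\leqslant2m(3k+c_0)$.

Third, for each group $\gamma$, let $\bw_{\gamma,0}$ be a vector of linear forms in the unknowns whose value at each solution is $\sum_{j\in\gamma}\hat h_j(\bx)v_1\bs_j$. Add unknowns $\bw_{\gamma,t}\in\R^m$ and equations
\begin{equation}\label{chain}
H(\bx)^\top\bw_{\gamma,t}=x_0\bw_{\gamma,t-1},\qquad t=1,\ldots,2k .
\end{equation}
This is again an extension of the form \eqref{tri}. The resulting pencil $A$ has size $q=q_0+2km\sigma$ and determinant $f$ on $\X$, which proves (i).

\emph{Proof of (ii).} Let $\bu_i$ be a nonzero left null vector of $A(\bx_i)$. The derivative of $\det A(\bx_i)$ in the direction of a pencil $\Delta$ is a fixed nonzero multiple of $\bu_i^\top\Delta(\bx_i)\by_i$. Fix $i$, with $\bx_i$ on circle $C_j$ and level $l$. By the second stage and Lagrange interpolation, there is a vector $\bb$ such that $\bu_{i'}^\top\bb\neq0$ exactly when $\bx_{i'}$ is on level $l$. Choose a quadratic form $\kappa$ that is nonzero at $\bx_i$ and vanishes at the other point of $C_j$ on this level. By the first stage, there is a vector $\bc$ with $\bc^\top\by_{i'}=\hat h_j(\bx_{i'})\kappa(\bx_{i'})$ for all $i'$. For $\Delta=x_0\bb\bc^\top$, only the $i$th derivative is nonzero.

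\emph{Proof of (iii).} By \eqref{chain}, $\bw_{\gamma,t}=P^t\bw_{\gamma,0}$ with $P=x_0H(\bx)$. On level $l$ we have $P=\tau_l^2\mathbb{I}_m+\tau_l\Gamma(\bx')$, and $P$ is annihilated by
\[
\chi_l(z)=z^2-2\tau_l^2z+\tau_l^2 .
\]
The polynomials $z,\chi_1,\ldots,\chi_k$ are distinct, monic and irreducible over $\R$. By the Chinese remainder theorem, a combination of $z,\ldots,z^{2k}$ can have any prescribed residues modulo $\chi_1,\ldots,\chi_k$. Prescribe the residue $1$, or $(z-\tau_l^2)/\tau_l$, modulo $\chi_l$, and $0$ modulo the others. For each pair $(l,\gamma)$ we obtain constant matrices $M_1,M_2$ with
\[
M_1\by_i=\hat h_j(\bx_i)\bs_j,\qquad M_2\by_i=\hat h_j(\bx_i)\Gamma(\bx_i')\bs_j
\]
when $\bx_i$ is on level $l$ and on a circle $C_j$ with $j\in\gamma$. At all other solutions $M_1\by_i=M_2\by_i=\mathbf 0$.

Consider the solutions at the points $\xi_j(\tau_l)$. They fall into $k\sigma$ cells of size $p+1$, indexed by $(l,\gamma)$. Applying $M_1$ and $M_2$ shows that any relation among them restricts on each cell to a linear relation among the vectors $\hat h_j(\xi_j(\tau_l))\Psi(\xi_j(\tau_l),\bs_j)$, $j\in\gamma$. Any $p$ of these $p+1$ vectors in $\R^p$ are linearly independent. So the restriction is a multiple of one fixed vector whose support is the whole cell. The points of a cell span $\R^I$, and hence the family is spread. It is large enough because
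\[
nq+1\leqslant pk\sigma+p(3k+c_0)+1=pk\sigma+(3p+1)k=k\sigma(p+1).\qedhere
\]
\end{proof}

The solutions of $A$ are numerous, but they need not span $\mathcal{L}(A)$. We now couple two copies of $A$ so that the relations of each copy supply the directions missing from the other.

\begin{Lemma}\label{blocks}
Let $g=2q$. There are finite $g\times g$ pencils $G_0$ and $G_1$ such that
\begin{itemize}
\item[(i)] $G_0$ has exactly $ng$ solutions, and they are independent;
\item[(ii)] $G_1$ has exactly $ng+1$ solutions, they form a spread family, and their space of relations has dimension one.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $S^+$ be the family in Lemma \ref{many}(iii), and delete one member to obtain $S$. Choose a Kronecker product of rotations $Q$ such that $\tilde A(\bx)=A(Q\bx)$ has no singular point in common with $A$. Let $\tilde S$ be the copy of $S$ for $\tilde A$. The two families have the same space of relations $\mathcal{D}$.

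Since $|S|=nq=\dim\mathcal{L}(A)$, the span of the vectors $\bx_i\otimes\by_i$ from $S$ has a complement $\mathcal{C}$ in $\mathcal{L}(A)$ of dimension $\dim\mathcal{D}$. Define $\tilde{\mathcal{C}}\subseteq\mathcal{L}(\tilde A)$ in the same way. Apply Lemma \ref{lift} to $S$, $\tilde A$ and an isomorphism $\Theta:\mathcal{D}\to\tilde{\mathcal{C}}$, obtaining $\bw_i$ and $\Phi$. Exchanging the two copies gives $\tilde\Phi$. Put
\[
E_\varepsilon=\begin{bmatrix}A&\varepsilon\tilde\Phi\\ \varepsilon\Phi&\tilde A\end{bmatrix}.
\]

By Lemma \ref{many}(i) and (ii), Lemma \ref{pert} applies to the function $(G,\bx)\mapsto\det G(\bx)$ at $G=E_0$, in charts of $\X$ about the $2N$ singular points. Conjugation by $\operatorname{diag}(\mathbb{I}_q,-\mathbb{I}_q)$ shows that $\det E_\varepsilon$ is even in $\varepsilon$. Hence $\mu(E_\varepsilon)=O(\varepsilon^2)$. So there is a pencil $G=E_\varepsilon+O(\varepsilon^2)$ with $\mu_i(G)=0$ at the members of $S\cup\tilde S$ and $\mu_i(G)=\varepsilon^2$ at the other singular points. By compactness, $\det G>0$ away from the singular points of $E_0$ when $\varepsilon>0$ is small. The nullity of $G$ stays at most one. Thus $G$ has exactly one solution near each member of $S\cup\tilde S$, and no others.

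The coefficients of $\det G-\det E_0$ are $O(\varepsilon^2)$. By Lemma \ref{pert}(i), the singular points therefore move by $O(\varepsilon^2)$. For a member of $S$, we have $E_\varepsilon(\bx_i)(\by_i,\varepsilon\bw_i)=O(\varepsilon^2)$, and the second smallest singular value of $G$ is bounded away from zero. Hence the corresponding solution of $G$ can be scaled so that its Kronecker product is
\[
\bp_i(\varepsilon)=(\bx_i\otimes\by_i,\ \varepsilon\,\bx_i\otimes\bw_i)+O(\varepsilon^2)\in\R^{Iq}\oplus\R^{Iq}.
\]
Let $\varepsilon\to0$. As $\ba$ runs over a basis of a complement of $\mathcal{D}$, the sums $\sum a_i\bp_i(\varepsilon)$ tend to a basis of the span of $S$ in the first summand. For $\ba\in\mathcal{D}$,
\[
\varepsilon^{-1}\sum a_i\bp_i(\varepsilon)\longrightarrow(\mathbf 0,\Theta(\ba)),
\]
which gives a basis of $\tilde{\mathcal{C}}$ in the second summand. Likewise, the solutions near $\tilde S$ give bases of the span of $\tilde S$ and of $\mathcal{C}$. These $ng$ limits form a basis of $\mathcal{L}(A)\oplus\mathcal{L}(\tilde A)$. So the solutions of $G$ are independent for small $\varepsilon>0$, and we take $G_0=G$.

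For $G_1$, repeat the construction with $\mu_i(G)=0$ on $S^+\cup\tilde S$. There are now $ng+1$ solutions, of which $ng$ are independent. As $\dim\mathcal{L}(G)=ng$, they have one nonzero relation up to scale. Normalize it to unit length and pass to a limit along a sequence $\varepsilon\to0$. The limit restricts to a nonzero relation of $S^+$ or of $\tilde S$. Both families are spread, so the points in the support of the limit span $\R^I$. The same then holds for the relation of $G$ when $\varepsilon$ in the sequence is small.
\end{proof}

\subsection{The largest rank with a unique decomposition}\label{largest}

\begin{Theorem}\label{main}
There is a $J_0$, depending on $I$, such that $\Rm=IJ-\nu$ for all $J\geqslant J_0$. This rank is attained for every $K\geqslant IJ-\nu$.
\end{Theorem}

\begin{proof}
The number $g$ is a multiple of $2m$, and $g/(2m)$ steps turn a finite $c\times J$ pencil into a finite $(c+g)\times(J+g)$ pencil. Hence the nonnegative integer $\nu(J)-J$ is nonincreasing along each residue class modulo $g$. Fix a class, and let $\omega$ be the eventual value of $\nu(J)-J$ on it. Call a pencil \emph{admissible} if it is finite, has size $(J+\omega)\times J$ with $J$ in this class, and has independent solutions. Its \emph{deficiency} is $nJ-\omega$ minus the number of solutions. By Lemma \ref{crit}, it suffices to find an admissible pencil of deficiency at most zero for every large $J$ in the class.

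Start with any finite pencil of size $(J+\omega)\times J$, with $J$ in the class and with solutions $(\bx_i,\by_i)$. No two $\bx_i$ are parallel. Use steps to make available the expressions
\[
(\by_i^\top\by)\prod_{j\neq i}\big(\|\bx\|^2-(\bx_j^\top\bx)^2\big).
\]
The $i$th expression is nonzero at the $i$th solution only, so the extended solutions are independent. Further steps return the number of columns to the given class. Thus an admissible pencil $B$ exists.

Suppose that $B$ has positive deficiency. Since $\dim\mathcal{L}(B)\geqslant nJ-\omega$, some $\bp\in\mathcal{L}(B)$ lies outside the span of the Kronecker products of its solutions. Rotate $G_1$ so that it has no singular point in common with $B$. Now let $(\bx_i,\by_i)$ denote the solutions of $G_1$, and let $\ba\neq\mathbf 0$ be their relation. Apply Lemma \ref{lift} with $\Theta(\ba)=\bp$, and form
\[
B^+=\begin{bmatrix}B&\Phi\\0&G_1\end{bmatrix}.
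\]
Let $(\bx,(\bw,\by))$ be a solution of $B^+$. If $\by=\mathbf 0$, it is a solution of $B$. Otherwise $(\bx,\by)=(\bx_i,\by_i)$ after scaling, and $\bw=\bw_i$ because $B(\bx_i)$ is injective. So $B^+$ has exactly $ng+1$ more solutions than $B$.

In any relation among the solutions of $B^+$, the second block shows that the coefficients of the new ones form a multiple $t\ba$. The first block then puts $t\bp$ in the span of the old ones. Hence $t=0$, and the relation is zero. Thus $B^+$ is admissible. Since $nJ-\omega$ has increased by only $ng$, the deficiency has dropped by one.

Repeating this gives an admissible pencil of deficiency at most zero. Its direct sum with a rotated copy of $G_0$, chosen with disjoint singular points, is admissible and has the same deficiency. Such sums reach every larger $J$ in the class. There are finitely many classes, so the theorem follows.
\end{proof}

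Combining Theorems \ref{nu} and \ref{main} gives the explicit statements.

\begin{Corollary}\label{cor}
Let $I\geqslant3$ and $J\geqslant J_0$. Then
\begin{itemize}
\item[(i)] $\max\{R^*,\,IJ-(I\#J)\}\leqslant\Rm\leqslant IJ-(I\#J)+1$;
\item[(ii)] $\Rm=\max\{R^*,\,IJ-\beta(I,J)\}$ if $I\leqslant9$;
\item[(iii)] $\Rm\leqslant R^*+I-2$, with equality if and only if $I\leqslant\rho(J)$.
\end{itemize}
\end{Corollary}

\begin{Remark}
The tensors constructed here also have complex rank $\Rm$, because their matricization has this rank. When $\Rm>R^*$, they therefore have infinitely many complex CP decompositions, exactly one of which is real. Their factors are not generic, so there is no conflict with \cite{KL,RSW}.
\end{Remark}

\section{The higher-order tensor}

Now let $d\geqslant2$. Fourth-order tensors correspond to $d=2$.

\begin{Lemma}\label{geomd}
Lemma \ref{geom} holds for $d\geqslant2$.
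\end{Lemma}

\begin{proof}
The points of $\X$ with $x_0>0$ have coordinates $\bt=(\bt_1,\ldots,\bt_d)\in\R^D$, given by $\bx=x_0\,(1,\bt_1)\otimes\cdots\otimes(1,\bt_d)$. In these coordinates $\Y$ is the zero set of
\[
\eta(\bt)=\prod_{j=1}^d(1+\|\bt_j\|^2)-4 .
\]
Every ray from the origin crosses this set once, transversally. So $\Y$ is a connected analytic manifold of dimension $D-1\geqslant1$.

Let a polynomial $\pi(\bt)$ of degree at most two in each $\bt_j$ vanish on $\Y$. Fix all blocks except $\bt_j$ near zero. Then $\eta=0$ defines a sphere of positive radius in $\bt_j$, and a polynomial of degree at most two vanishing on that sphere is a multiple of its equation. Hence $\pi/\eta$ is independent of each $\bt_j$ near the origin, and $\pi$ is a constant multiple of $\eta$. In particular, $\pi=0$ if it has degree at most one in each block. This proves (i).

We also get $\pi=0$ if $\pi(\mathbf 0)=0$. This applies to the entries of \eqref{lam}. By homogeneity and continuity, it follows that
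\[
2x_0\lambda(\bx')+\lambda'(\bx')\Gamma(\bx')=0\quad\text{on all of }\X .
\]
The standard basis vectors of $\R^I$ belong to $\X$. Substituting those with $x_0=0$ gives $\lambda'=0$. Then $\lambda$ vanishes on $\Y$, so $\lambda=0$ by (i). This proves (ii).

A generic point of $\Y$ has $\bt_1\neq\mathbf 0$. Keep its other unit factors fixed, and let the first run over the unit circle in the plane spanned by $(1,\mathbf 0)$ and $(0,\bt_1)$. This gives a great circle in $\X$. It crosses $x_0=1/2$ transversally at the points with coordinates $(\pm\bt_1,\bt_2,\ldots,\bt_d)$. For generic points of $\Y$ these pairs are disjoint, which proves (iii).
\end{proof}

\begin{Theorem}\label{high}
Let $d\geqslant2$ and $I_1,\ldots,I_d\geqslant2$. There is a $J_0$, depending on $I_1,\ldots,I_d$, such that for $J\geqslant J_0$,
\begin{itemize}
\item[(i)] $\Rm=IJ-\nu\geqslant R^*$, and this rank is attained for every $K\geqslant IJ-\nu$;
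\item[(ii)] $\Rm=\max\{R^*,\,IJ-\beta(I_1,\ldots,I_d,J)\}$ if all $I_j\leqslant9$;
\item[(iii)] $\Rm\leqslant R^*+D-1$, with equality if and only if $\max_jI_j\leqslant\rho(J)$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) With Lemma \ref{geomd} in place of Lemma \ref{geom}, the proofs of Lemmas \ref{lift}--\ref{blocks} and Theorem \ref{main} apply unchanged. A system of $D+J-1$ products of generic linear forms in $\bx^{(1)},\ldots,\bx^{(d)},\by$ is finite. So $\nu\leqslant D+J-1$.

(ii) Apply the argument of Theorem \ref{nu}(ii) to the product of $d+1$ projective spaces. It gives
\[
\nu\geqslant\min\{\beta(I_1,\ldots,I_d,J),\,D+J-1\}.
\]
The element $z_2+\cdots+z_{d+1}$ generates a truncated polynomial ring, so $\beta(I_1,\ldots,I_d,J)=\beta(I_1,\beta(I_2,\ldots,I_d,J))$. By (F3) and induction, there is a product $B_1(\bx^{(1)})\cdots B_d(\bx^{(d)})$ with $\beta(I_1,\ldots,I_d,J)$ rows and $J$ columns, where each $B_j$ is linear and is injective for $\bx^{(j)}\neq\mathbf 0$. This product is multilinear, so it is a pencil in $\bx$. It has no solutions, and hence the lower bound for $\nu$ is attained.

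(iii) We have $R^*+D-1=IJ-J$ and $\nu\geqslant J$. If all $I_j\leqslant\rho(J)$, a product of matrices from (F1) shows that $\nu=J$. Conversely, if $\nu=J$, the proof of Theorem \ref{nu}(iii) gives a continuous odd map from $\X$ to the invertible $J\times J$ matrices. Fix all factors but the $j$th and apply (F2).
\end{proof}

\section{Explicit values and a small example}

For $3\leqslant I\leqslant8$ and large $J$, Corollary \ref{cor}(ii) gives the following values of $\Rm-R^*$.
\begin{center}
\begin{tabular}{c|cccccccc}
$J\bmod8$&1&2&3&4&5&6&7&0\\\hline
$I=3$&0&0&0&1&0&0&0&1\\
$I=4$&0&0&1&2&0&0&1&2\\
$I=5$&0&0&0&0&0&1&2&3\\
$I=6$&0&0&0&0&1&2&3&4\\
$I=7$&0&0&0&1&2&3&4&5\\
$I=8$&0&0&1&2&3&4&5&6
\end{tabular}
\end{center}
For $I_1=\cdots=I_d=2$ with $d\geqslant2$ and large even $J$, Theorem \ref{high} gives $\Rm-R^*=d-1$.

The blocks of section 3 are very large. The next result, which uses a different construction, shows that the phenomenon already occurs in a small format.

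\begin{Theorem}\label{small}
We have $\Rm(4,4)=11$. In particular, some real $4\times4\times11$ tensor of rank $11$ has a unique CP decomposition. For $I,J\geqslant3$, no real $I\times J\times K$ tensor of rank $R$ with $R^*<R<11$ has a unique CP decomposition.
\end{Theorem}

\begin{proof}
\emph{A system with twelve solutions.} Identify $\R^4$ with the quaternions, write $(\mathsf{u}_1,\mathsf{u}_2,\mathsf{u}_3)=(\mathsf{i},\mathsf{j},\mathsf{k})$, and put $\alpha_r=\frac{2}{\sqrt3}e^{2\pi r\mathsf{i}/3}$. Consider the five bilinear equations
\begin{equation}\label{quat}
\begin{gathered}
\operatorname{Re}(\bar\bx\by\,\mathsf{j})=\operatorname{Re}(\bar\bx\by\,\mathsf{k})=0,\\
\psi_r:=-\operatorname{Re}\big(\bar\bx\,\mathsf{u}_r\by\,(\alpha_r+\mathsf{j})\big)=0,\qquad r=1,2,3,
\end{gathered}
\end{equation}
for unit quaternions $\bx,\by$. The first two cut out, transversally, the four-dimensional manifold $M$ on which $\bar\bx\by=\zeta=e^{\mathsf{i}\theta}$. On $M$, write
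\[
\bar\bx\,\mathsf{u}_r\bx=a_r\mathsf{i}+b_r\zeta\mathsf{j}+c_r\zeta\mathsf{k}.
\]
For fixed $\zeta$, the map $\pm\bx\mapsto[\ba,\bb,\bc]$ is a diffeomorphism onto $SO(3)$. Multiplying on the right by $\zeta$ gives
\begin{equation}\label{lin}
\bar\bx\,\mathsf{u}_r\by=a_r\mathsf{i}\zeta+b_r\mathsf{j}+c_r\mathsf{k},
\end{equation}
and therefore
\[
\psi_r=b_r+\ell_ra_r,\qquad\text{where }\ell_r=\tfrac{2}{\sqrt3}\sin(\theta+2\pi r/3).
\]
We have $\sum\ell_r=0$ and $\sum\ell_r^2=2$, so $\ell_1\ell_2=\ell_3^2-1$. As in the proof of the Bhatia--Davis inequality \cite{BD}, we evaluate $\sum_ra_r^2(\ell_r-\ell_1)(\ell_r-\ell_2)$ in two ways. Only its third term can be nonzero, so it equals $(3\ell_3^2-1)a_3^2$. Substituting $\ell_ra_r=\psi_r-b_r$ shows that it also equals $\|\psi-\bb\|^2+\ell_3\ba^\top\psi+\ell_3^2-1$, where $\psi=(\psi_1,\psi_2,\psi_3)$. The same computation works for each index, and it gives
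\begin{equation}\label{id}
\psi^\top(2\bb-\ell_r\ba-\psi)=\ell_r^2+(1-3\ell_r^2)a_r^2\quad\text{on }M,\qquad r=1,2,3 .
\end{equation}
For every $\theta$, some $r$ has $\ell_r^2\leqslant1/3$. At a solution, \eqref{id} forces $\ell_r=a_r=0$ for this $r$, which we call the \emph{type} of the solution. Choose the sign of $\by$ so that $\zeta=\zeta_r=e^{-2\pi r\mathsf{i}/3}$. For type $3$ we have $(\ell_1,\ell_2,\ell_3)=(1,-1,0)$, and the solutions are exactly
\[
\ba=\tfrac1{\sqrt2}(\epsilon_1,\epsilon_2,0),\quad\bb=\tfrac1{\sqrt2}(-\epsilon_1,\epsilon_2,0),\quad\bc=(0,0,\epsilon_1\epsilon_2),\qquad\epsilon_1,\epsilon_2=\pm1 .
\]
The other types are obtained by cyclic permutation. So \eqref{quat} has exactly twelve solutions.

\emph{Their relations.} By \eqref{lin}, the quantities $\zeta$, $a_r\zeta$ and $c_r$ are linear in $\bx\otimes\by$. Let a relation have coefficients $\gamma_r(\epsilon)$ on the solutions of type $r$. Applying $c_3$ gives $\sum_\epsilon\gamma_3(\epsilon)\epsilon_1\epsilon_2=0$. Each of $a_1\zeta$ and $a_2\zeta$ is nonzero on only two types, and any two $\zeta_r$ are linearly independent over $\R$. So $\sum_\epsilon\gamma_3(\epsilon)\epsilon_1=\sum_\epsilon\gamma_3(\epsilon)\epsilon_2=0$. Hence $\gamma_3$ is constant, and so are $\gamma_1$ and $\gamma_2$. Applying $\zeta$ shows that the three constants agree. Thus all coefficients of a relation are equal, and any eleven solutions are independent.

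\emph{Removing one solution.} Fix a solution, say of type $3$, at which $\ba,\bb$ take the values $\ba_0,\bb_0$. We claim that $\ell_3$, $a_3$, $\psi_3$ and $\ba_0^\top\psi$ are local coordinates on $M$. A tangent vector annihilated by the first three differentials has $\dot\theta=\dot a_3=\dot b_3=0$. So $\dot\ba=t\bb_0$ and $\dot\bb=-t\ba_0$ for some $t$, and then $\ba_0^\top\dot\psi=-2t$. This proves the claim.

On the surface $\psi_3=\ba_0^\top\psi=0$ in $M$, one equation remains, namely $F:=\bb_0^\top\psi=0$. There $\psi=F\bb_0$, and \eqref{id} gives
\[
F=\tfrac12(\ell_3^2+a_3^2)+\text{terms of higher order}.
\]
For a nearby $5\times4$ pencil $B$, take the same five linear combinations of its equations. The first four define a nearby surface, and the fifth restricts to a smooth function $F_i(B,\xi)$ of two local coordinates $\xi$. Here $i$ labels the solution. The derivative of $F_i$ with respect to $B$ in a direction $\Delta$ is $\bu_i^\top\Delta(\bx_i)\by_i$, where $\bu_i\in\R^5$ spans the left null space of the Jacobian of \eqref{quat}. By \eqref{id}, the differential of $\bb_0^\top\psi$ along $M$ vanishes at the solution. So the last three entries of $\bu_i$ form the vector $\bb_0=(b_{i1},b_{i2},b_{i3})$.

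Suppose that a combination of these twelve derivatives with coefficients $t_i$ vanishes. Then $(t_ib_{ir})_i$ is a relation for each $r$. It vanishes on the solutions of type $r$, so it is zero. Hence all $t_i=0$. By Lemma \ref{pert}, there is an arbitrarily close pencil for which eleven minimum values are zero and the twelfth is positive. By compactness it has exactly eleven solutions, and by continuity they are independent. Lemma \ref{crit} now gives the required tensor.

\emph{The upper bounds.} Choi, Lam and Reznick \cite{CLR} proved that a positive semidefinite quartic form has infinitely many real projective zeros if it has more than $4$ in three variables, or more than $11$ in four variables. As in the proof of Theorem \ref{nu}(iii), the determinant of a finite square pencil is semidefinite.

We have $\Rm(4,4)\leqslant12$ because $\nu\geqslant J$. Equality would give, by Lemma \ref{crit}, a $4\times4$ pencil whose determinant has exactly twelve real projective zeros. This is impossible.

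Finally, let $3\leqslant I\leqslant J$, and suppose that uniqueness occurs at a rank $R$ with $R^*<R<11$. Then $I=3$, $J\leqslant5$ and $R\geqslant2J$, which forces $\nu=J$ and $R=2J$. By Theorem \ref{nu}(iii), $J=4$. We would obtain a semidefinite ternary quartic with exactly eight real projective zeros, which is again impossible.
\end{proof}

\end{document}
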